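# How Large Can the Outer Learning Rate Be in Local SGD? A Sharp Threshold at 3/2 and Tight Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD saves communication by letting each node take $H$ steps of size $\eta$ between synchronizations. The server then moves along the average update with an outer learning rate $\gamma$. For $L$-smooth convex objectives, Khaled et al. (2025) proved convergence when $\eta L(1+(\gamma-1)_+H)\le 1/4$. Under this condition, any fixed $\gamma>1$ forces $\eta=O(1/(LH))$, so local steps no longer reduce the optimization term.

We show that the restriction is unnecessary up to $\gamma=3/2$, and we locate the true boundary. Uniformly over $\eta\le 1/L$, the critical outer learning rate is
$$\frac32+\frac{\pi^2+o(1)}{4\ln(\eta LH)}\qquad\text{as }\eta LH\to\infty .$$
Below the threshold we prove a stochastic guarantee that implies the earlier one and sharpens both of its noise terms. At any fixed margin from the threshold, we match all three terms by a lower bound. Above the threshold, we construct a smooth strongly convex function on $\mathbb R^5$ on which neither the server iterates nor the averaged iterate converge to the minimizer, even with exact gradients. In particular, the limit $\gamma=2$ predicted by quadratics does not hold for convex functions.

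## 1 Introduction

When a model is trained on many poorly connected machines, exchanging gradients at every step can cost more than computing them. Local methods address this by synchronizing only occasionally. They were developed for federated learning (McMahan et al., 2017) and are now also used to pretrain language models (Douillard et al., 2023). In their modern form, the server passes the average displacement of the nodes to an outer optimizer (Reddi et al., 2021).

The basic method of this kind is Generalized Local SGD. It minimizes $f:\mathbb R^d\to\mathbb R$ using $M$ nodes, an inner stepsize $\eta$ and an outer stepsize $\gamma$.

> **Algorithm 1: Generalized Local SGD.** For rounds $r=0,\dots,R-1$:
>
> 1. Each node $m=1,\dots,M$ sets $y_{m,r,0}=x_r$.
> 2. For $h=0,\dots,H-1$, it draws a stochastic gradient $g_{m,r,h}$ at $y_{m,r,h}$ and sets $y_{m,r,h+1}=y_{m,r,h}-\eta g_{m,r,h}$.
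> 3. The server sets $x_{r+1}=x_r+\frac{\gamma}{M}\sum_{m=1}^M(y_{m,r,H}-x_r)$.

Taking $\gamma=1$ gives vanilla Local SGD. Khaled et al. (2025) made the case for extrapolating with $\gamma>1$. Their theorem, however, allows either long local runs or substantial extrapolation, but not both. At $\eta=1/(8L)$, for example, it permits only $\gamma\le1+1/H$. On quadratics, every $\gamma<2$ is stable for all $H$ and all $\eta\le 1/L$. We show that for general convex functions the answer lies halfway between these two limits.

**Contributions.**

- We prove a guarantee (Theorem 1) for all $\eta\le1/L$ and a range of $\gamma$ that always extends past $3/2$. For fixed $\gamma\in(1,3/2)$, the admissible inner stepsize grows by a factor of order $H$. The noiseless rate improves from $LD^2/R$ to $LD^2/(RH)$, where $D$ is the initial distance to a minimizer.
- We show that the method can fail at every outer learning rate above a threshold (Theorem 2). The two theorems agree on the constant $3/2$ and on the coefficient $\pi^2/4$ of the logarithmic correction.
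- We show that the new rate is tight for each individual pair $(\eta,\gamma)$ at a fixed margin inside the admissible range (Theorem 3).

## 2 Related Work

Vanilla Local SGD with identically distributed data was analyzed by Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020). Glasgow et al. (2022) proved a matching lower bound. Recent sharp results concern heterogeneous data with similar Hessians (Patel et al., 2026; Tovmasyan et al., 2026).

Karimireddy et al. (2020) and Jhunjhunwala et al. (2023) analyzed server stepsizes with inner stepsizes of order at most $1/(LH)$. The closest work to ours is Khaled et al. (2025). To our knowledge, their Theorem 1 is the best existing guarantee for general $(\eta,\gamma)$ in our setting. Exact stability conditions are available for quadratic models, including random quadratics with outer momentum (Sharma et al., 2026).

Our proofs use several existing ideas.

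- We use the virtual iterates of Stich (2019). Our expansion of the outer step is equivalent to the regret identity of Khaled et al. (2025).
- Our treatment of gradient descent follows the use of interpolation inequalities by Drori and Teboulle (2014) and Teboulle and Vaisbourd (2023). Taking an earlier iterate as comparator is familiar from accelerated methods (Beck and Teboulle, 2009).
- Logarithmic path-length bounds for quadratics appear in Gupta et al. (2021). Daniilidis et al. (2010) showed that convex gradient trajectories can spiral.
- Cycles were used to disprove convergence by Lessard et al. (2016) and Goujaud et al. (2023). Like the latter, we certify a cycle with the interpolation theorem of Taylor et al. (2017).
- The asymmetric quadratic in our noise lower bound comes from Woodworth et al. (2020) and Glasgow et al. (2022).

## 3 Theory

We first fix the setting, then state the upper bound and the two lower bounds. Complete proofs are in the supplementary material.

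### 3.1 Preliminaries

We work in the setting of Khaled et al. (2025).

**Assumption 1.** The objective $f$ is convex, its gradient is $L$-Lipschitz, and it attains its minimum $f_*$ at a point $x_*$.

**Assumption 2.** Conditionally on the past, the $M$ stochastic gradients drawn at a step are independent. Each $g_{m,r,h}$ has mean $\nabla f(y_{m,r,h})$ and variance at most $\sigma^2$.

Define the virtual sequences and the output by
$$y_{r,h}=\frac1M\sum_m y_{m,r,h},\qquad g_{r,h}=\frac1M\sum_m g_{m,r,h},\qquad \bar g_{r,h}=\frac1M\sum_m\nabla f(y_{m,r,h}),$$
$$\bar y=\frac1{RH}\sum_{r=0}^{R-1}\sum_{h=0}^{H-1}y_{r,h}.$$
Throughout, we write
$$D=\|x_0-x_*\|,\qquad a=\eta L,\qquad \kappa=\eta LH,\qquad \ell=\ln(1+\kappa),\qquad T(x)=x-\eta\nabla f(x).$$
The parameter $\kappa$ measures the length of a local run. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

### 3.2 Main convergence result

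**Existing results.** Theorem 1 of Khaled et al. (2025) states that
$$\mathbb E f(\bar y)-f_*=O\!\left(\frac{D^2}{\eta\gamma RH}+\frac{\eta\sigma^2\max\{\gamma,1\}}{M}+\eta\sigma^2\kappa\right)\quad\text{if}\quad \eta L\bigl(1+(\gamma-1)_+H\bigr)\le\frac14 .\tag{1}$$
For $\gamma>1$, the condition makes the first term at least $4(\gamma-1)LD^2/(\gamma R)$, however large $H$ is.

**New analysis.** Our bounds are expressed through
$$\mathcal E(\eta,\gamma)=\frac{D^2}{\eta\gamma RH}+\frac{\eta\gamma\sigma^2}{M}+\eta\sigma^2\min\{1,\kappa\}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $0<\eta L\le1$. There is a number $B\le\max\{1,1/\kappa\}$, depending only on $\eta L$ and $H$, that satisfies*
$$B\ \ge\ \max\left\{\frac1\kappa,\ \ \frac12+\frac1{25\ell},\ \ \frac12+\frac{\pi^2}{4\ell}-\frac{C}{\ell^2}\right\}\tag{2}$$
*for an absolute constant $C$ and has the following property. If $\varepsilon\in(0,1]$ and $0<\gamma\le1+(1-\varepsilon)B$, then for all $R$ and $M$,*
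$$\mathbb E f(\bar y)-f_*\ \le\ \frac{12}{\varepsilon^2}\,\mathcal E(\eta,\gamma).\tag{3}$$

**Implications of Theorem 1.** The condition in (1) gives $\gamma-1\le B/4$. Each term of $\mathcal E$ is at most the corresponding term of (1). So Theorem 1 with $\varepsilon=3/4$ implies (1).

Every $\gamma\in(1,3/2)$ is covered with $\varepsilon=3-2\gamma$, independently of $\eta$ and $H$. The endpoint $\gamma=3/2$ is covered with $\varepsilon=2/(25\ell+2)$, at a squared-logarithmic cost. Tuning $\eta$ gives the following.

**Corollary 1.** *For every $\gamma\in[1,3/2)$ there is an $\eta\le1/L$ such that*
$$\mathbb E f(\bar y)-f_*\le\frac{O(1)}{(3-2\gamma)^2}\left(\frac{LD^2}{RH}+\frac{\sigma D}{\sqrt{MRH}}+\min\left\{\frac{\sigma D}{\sqrt{RH}},\ \frac{L^{1/3}\sigma^{2/3}D^{4/3}}{H^{1/3}R^{2/3}}\right\}\right).$$

To obtain this, substitute in (3) the better of
$$\eta=\min\left\{\frac1L,\frac{D}{\sigma\sqrt{RH}}\right\}\qquad\text{and}\qquad \eta=\min\left\{\frac1L,\frac{D\sqrt M}{\sigma\sqrt{RH}},\Bigl(\frac{D^2}{L\sigma^2H^2R}\Bigr)^{1/3}\right\}.$$
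The result is the tight rate known for $\gamma=1$ (Woodworth et al., 2020; Glasgow et al., 2022), now valid with extrapolation.

Theorem 1 also gives more information for $\gamma<1$, because its variance term scales with $\gamma$ instead of $\max\{\gamma,1\}$. For fixed $\eta$, the expression $\mathcal E$ is minimized at $\gamma=D\sqrt M/(\eta\sigma\sqrt{RH})$, which falls below $1$ when the noise is large. This agrees with the trend in the quadratic experiment of Khaled et al. (2025).

**Proof sketch for Theorem 1.** Consider exact gradients, and let $u_r=T^H(x_r)$ and $d_r=u_r-x_r$. Extrapolation adds $\gamma(\gamma-1)\|d_r\|^2$ to the usual distance recursion. Bounding this term by the gradients of the same round costs a factor $H$, which leads to the condition in (1).

We instead compare each round with the endpoint of the previous one. For all $x,v$ and $u=T^H(x)$, we show that
$$\tfrac14\|u-x\|^2\le\|x-v\|^2+\eta H\bigl(f(v)-f(u)\bigr).$$
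Take $x=x_r$ and $v=u_{r-1}$, so that $x-v=(\gamma-1)d_{r-1}$. The function values telescope, and $\sum_r\|d_r\|^2$ is bounded whenever $(\gamma-1)^2<1/4$.

The inequality can be nearly tight only when $v$ is near the midpoint of $x$ and $u$. In that case the local trajectory must go around $v$, so its length is nearly $\frac\pi2\|u-x\|$ or more. This produces the correction $\pi^2/(4\ell)$.

**Comparison with results on related algorithms.** An exact proximal step can be relaxed by any factor below $2$ (Eckstein and Bertsekas, 1992). Viewing a local run as an approximate proximal step therefore suggests the threshold $2$. The composition rule for averaged operators (Combettes and Yamada, 2015), applied to $T^H$, gives only $\gamma<1+(2-\eta L)/\kappa$. The next result, together with Theorem 1, shows that neither prediction is sharp for long local runs.

### 3.3 Non-convergence above the threshold

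**Theorem 2.** *There are absolute constants $\kappa_0,C,c>0$ with the following property. Suppose that $\eta L\le1$, $\kappa\ge\kappa_0$ and*
$$\gamma\ \ge\ \frac32+\frac{\pi^2}{4\ell}+\frac{C\ln\ell}{\ell^2}.$$
*For every $D>0$ there are an $L$-smooth strongly convex $f:\mathbb R^5\to\mathbb R$ and a point $x_0$ with $\|x_0-x_*\|=D$ such that, with exact gradients,*
$$f(x_r)-f_*\ge\frac{cLD^2}{\ell^7}\quad\text{for all }r,\qquad\qquad \liminf_{R\to\infty}\bigl(f(\bar y)-f_*\bigr)\ge\frac{cD^2}{\eta H\ell^9}.$$

In the main construction, each local run follows half a turn of a logarithmic spiral. Even and odd rounds use different planes, and the server iterates have period four.

Let $\gamma_c(\eta L,H)$ be the supremum of all $\gamma_0$ with the following property: for every $\gamma\in(0,\gamma_0)$, every $f$ satisfying Assumption 1 and every $x_0$, the method with exact gradients has $f(\bar y)\to f_*$.

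**Corollary 2.** *For all $\eta L\le1$ and $H\ge1$ we have $\gamma_c=\frac32+\Theta(1/\ell)$. As $\kappa\to\infty$,*
$$\gamma_c=\frac32+\frac{\pi^2}{4\ell}+O\!\left(\frac{\ln\ell}{\ell^2}\right).$$

### 3.4 Tightness of the rate

**Theorem 3.** *Suppose that $\eta L\le1$, $H\ge2$, $0<\gamma\le1+\max\{1,1/\kappa\}$ and $R\ge24/(\gamma\min\{1,\kappa\})$. For all $M$, $D$ and $\sigma$, there is an instance on $\mathbb R^2$ satisfying Assumptions 1 and 2 with*
$$\mathbb E f(\bar y)-f_*=\Omega\bigl(\mathcal E(\eta,\gamma)\bigr).$$

For such $H$ and $R$, the worst-case error is therefore of order $\mathcal E(\eta,\gamma)$ throughout the range of Theorem 1, for each fixed $\varepsilon$. Minimizing $\mathcal E$ over both stepsizes returns, up to constants, the better of the known Local SGD and minibatch SGD rates. Our results do not change that jointly tuned order. They determine which pairs of stepsizes work and how well each pair performs.

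## 4 Conclusion and Future Work

Long local runs and outer extrapolation are compatible on every smooth convex function up to $\gamma=3/2$, and no larger constant works for all $H$. We determined the first correction to this threshold and the worst-case rate below it.

Some questions remain. We do not know the optimal dependence of (3) on $\varepsilon$. The constant $\kappa_0$ in Theorem 2 is very large and has not been optimized, so for moderate $\kappa$ we determine $\gamma_c-3/2$ only up to a constant factor. It would also be useful to find the corresponding thresholds for outer momentum and for heterogeneous data.

# Supplementary material

Auxiliary notation is local to each appendix.

## A Guarantees for Local SGD

### A.1 Algorithm-independent results

**Lemma 1** (Nesterov, 2018, Theorem 2.1.5). *If $f$ is convex and $L$-smooth, then for all $v,y$,*
$$f(v)\ge f(y)+\langle\nabla f(y),v-y\rangle+\frac1{2L}\|\nabla f(v)-\nabla f(y)\|^2.$$
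*Consequently $\|\nabla f(v)-\nabla f(y)\|^2\le L\langle\nabla f(v)-\nabla f(y),v-y\rangle$, and $T$ is nonexpansive when $\eta L\le2$.*

For an ordered pair of triples $(y,g,f)$ and $(y',g',f')$, define the *gap* $Q$ and the *slack* $S$ by
$$Q=f'-f-\langle g,y'-y\rangle,\qquad S=Q-\frac1L\|g-g'\|^2-\mu\|y-y'\|^2 .$$

**Lemma 2.** *Let $0<\mu\le L/2$. Suppose that every ordered pair in a finite family of triples has $S\ge0$. Then some $L$-smooth, $\mu$-strongly convex function has value $f$ and gradient $g$ at $y$, for every triple $(y,g,f)$ in the family.*

*Proof.* By Taylor et al. (2017, Theorem 4), such a function exists if and only if every ordered pair satisfies
$$Q\ge\frac{1}{2(1-\mu/L)}\left(\frac1L\|g-g'\|^2+\mu\|y-y'\|^2-\frac{2\mu}L\langle g-g',y-y'\rangle\right).$$
The inner product is the sum of the gaps in the two orders, so it is nonnegative. The prefactor is at most $1$. Hence $S\ge0$ suffices. ∎

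**Lemma 3.** *Let $\xi$ be a standard Gaussian vector, and let $v$ have nonnegative entries. If $Y(\xi)-\langle v,\xi\rangle$ is nondecreasing in each coordinate, then $\mathbb E|Y(\xi)|\ge\sqrt{2/\pi}\,\|v\|$.*

*Proof.* Assume $v\ne0$, and write $\xi=\xi_\perp+Zv/\|v\|$, where $Z$ is standard normal and independent of $\xi_\perp$. The values of $Y$ at $\xi_\perp\pm Zv/\|v\|$ differ by at least $2|Z|\|v\|$. Their absolute values therefore sum to at least this much. Both have the law of $Y(\xi)$, so the claim follows by taking expectations. ∎

### A.2 The displacement of one round

Assume $a\le1$. Fix $x$ and $v$, and set
$$y_h=T^h(x),\qquad u=y_H,\qquad s_h=\eta\|\nabla f(y_h)\|,\qquad \Delta=2\eta H\bigl(f(v)-f(u)\bigr).$$
Also define
$$P=\sum_{h<H}s_h,\qquad A=\sum_{h<H}\Bigl(2h+\frac1a\Bigr)s_h^2,\qquad \Lambda=\sum_{h<H}\frac{a}{1+2ah}.$$
Here $P$ is the length of the polygonal path from $x$ to $u$. Cauchy–Schwarz and an integral comparison give
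$$\|u-x\|^2\le P^2\le\Lambda A,\qquad \Lambda\le\kappa,\qquad \Lambda\le a+\tfrac12\ln(1+2\kappa)\le\tfrac\ell2+1.35 .\tag{4}$$

**Lemma 4** (Progress against any comparator). *We have*
$$\|u-v\|^2+A-\frac{\|u-x\|^2}{\kappa}\le\|x-v\|^2+\Delta,\tag{5}$$
$$\|u-v\|^2\le\|y_h-v\|^2+\Delta_+\qquad(0\le h\le H).\tag{6}$$

*Proof.* Apply Lemma 1 with base point $y_{h+1}$ and target $y_h$, and use $1/L\ge\eta$. This gives $2\eta(f(y_h)-f(y_{h+1}))\ge s_h^2+s_{h+1}^2$. Summing, for $h<H$,
$$2\eta\bigl(f(y_h)-f(u)\bigr)\ge s_h^2+2\sum_{h<k<H}s_k^2 .$$
Now expand $\|y_{h+1}-v\|^2$ and apply Lemma 1 with base point $y_h$ and target $v$:
$$\begin{aligned}\|y_{h+1}-v\|^2-\|y_h-v\|^2&\le-2\eta\bigl(f(y_h)-f(v)\bigr)+s_h^2-\frac{\eta^2}a\|\nabla f(y_h)-\nabla f(v)\|^2\\&\le\frac\Delta H-2\sum_{h<k<H}s_k^2-\frac{\eta^2}a\|\nabla f(y_h)-\nabla f(v)\|^2 .\end{aligned}$$
Summing from $h$ to $H-1$ gives (6).

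For (5), sum over all $h<H$. The double sum equals $\sum_{k<H}2ks_k^2$. The vectors $\eta\nabla f(y_h)$ have mean $(x-u)/H$, and the mean minimizes the sum of squared distances. Hence
$$\eta^2\sum_{h<H}\|\nabla f(y_h)-\nabla f(v)\|^2\ge\sum_{h<H}s_h^2-\frac{\|u-x\|^2}H,$$
and (5) follows. ∎

Let $B_0$ be the largest number in $[0,1]$ such that
$$B_0^2\,\|T^H(x)-x\|^2\le\|x-v\|^2+\eta H\bigl(f(v)-f(T^H(x))\bigr)\tag{7}$$
holds in every dimension, for every convex $L$-smooth $f$ and all $x,v$. Replacing $f$ by $\eta f$ shows that $B_0$ depends only on $a$ and $H$.

**Lemma 5** (Displacement bound). *The number $B_0$ is well defined and satisfies:*

*(a) $B_0\ge\frac12$;*

*(b) $B_0\ge\frac12+\frac1{25\ell}$ if $\kappa\ge\frac32$;*

*(c) $B_0\ge\frac12+\frac{\pi^2}{4\ell}-O(\ell^{-2})$ for all sufficiently large $\ell$.*

*Proof.* Let $G=\|x-v\|^2+\Delta/2$ be the right side of (7). Put $o=(x+u)/2$ and $\delta=\|v-o\|$. By (5) and the parallelogram identity,
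$$G\ge\frac14\|u-x\|^2+\delta^2+\frac A2-\frac{\|u-x\|^2}{2\kappa}.\tag{8}$$
By (4), this implies
$$G\ge\Bigl(\frac14+\frac1{2\Lambda}-\frac1{2\kappa}\Bigr)\|u-x\|^2 .$$
Since $\Lambda\le\kappa$, part (a) follows.

For (b), note that $H\ge2$. At least a third of the indices $h<H$ satisfy $h\ge H/2$, and for these $a/(1+2ah)\le2a/5$. Thus $\Lambda\le4\kappa/5$. Also $\ell>0.9$, so (4) gives $\Lambda\le2\ell$. The coefficient above is therefore at least
$$\frac14+\frac1{10\Lambda}\ge\frac14+\frac1{20\ell}\ge\Bigl(\frac12+\frac1{25\ell}\Bigr)^2 .$$

For (c), we may assume $u\ne x$. The rescaling $f\mapsto t^{-2}f(t\,\cdot)$ preserves $L$, so we may also assume $\|u-x\|=2$. We must show that $G\ge1+\pi^2/\ell-O(\ell^{-2})$.

Suppose $G\le1+\pi^2/\ell$, since otherwise there is nothing to prove. By (8), $\delta^2=O(1/\ell)$ and $A=O(1/\ell)$. Both $\|x-v\|$ and $\|u-v\|$ are at least $1-\delta$. Hence
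$$\Delta=2G-2\|x-v\|^2\le4\delta+O(1/\ell),$$
and (6) gives $\|y_h-v\|^2\ge1-6\delta-O(1/\ell)$ for every $h$.

For $y=(1-t)y_h+ty_{h+1}$ with $t\in[0,1]$, we have
$$\|y-v\|^2=(1-t)\|y_h-v\|^2+t\|y_{h+1}-v\|^2-t(1-t)s_h^2 .$$
Since $s_h^2\le A=O(1/\ell)$, the same lower bound holds along the whole polygonal path. The path therefore stays at distance at least $\varrho=1-7\delta-O(1/\ell)>0$ from $o$.

Project the path radially onto the unit sphere around $o$. This multiplies its length by at most $1/\varrho$, and the image joins two antipodal points. Hence $P\ge\pi\varrho$. By (4) and (8),
$$G\ge1+\delta^2+\frac{\pi^2\varrho^2}{\ell+3}-\frac2\kappa\ge1+\frac{\pi^2}\ell+\delta^2-O(\delta/\ell)-O(\ell^{-2})\ge1+\frac{\pi^2}\ell-O(\ell^{-2}).\qquad∎$$

### A.3 Convergence guarantees

**Lemma 6** (Deviation from the noiseless run). *If $a\le1$, then $\mathbb E\|y_{m,r,h}-T^h(x_r)\|^2\le\eta^2\sigma^2h$. The same bound holds for $\mathbb E\|y_{r,h}-T^h(x_r)\|^2$ and for $\mathbb EV_{r,h}$, where $V_{r,h}=\frac1M\sum_m\|y_{m,r,h}-y_{r,h}\|^2$.*

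*Proof.* The noise is conditionally centered and $T$ is nonexpansive. So each step increases the first quantity by at most $\eta^2\sigma^2$. The second bound follows from Jensen's inequality. The third holds because the mean minimizes the average squared distance. ∎

Set $\beta=\gamma-1$ and $p_{r,h}=\frac1M\sum_m\langle\nabla f(y_{m,r,h}),y_{m,r,h}-x_*\rangle$. Convexity and Lemma 1 give
$$f(y_{r,h})-f_*\le p_{r,h},\qquad \|\bar g_{r,h}\|^2\le\frac1M\sum_m\|\nabla f(y_{m,r,h})\|^2\le Lp_{r,h}.\tag{9}$$
With sums over $r<R$ and $h<H$, define
$$\Pi=\eta\sum_{r,h}\mathbb Ep_{r,h},\qquad N=\eta^2\sigma^2RH,$$
$$Z^2=\eta^2\sum_{r,h}\mathbb E\|g_{r,h}-\bar g_{r,h}\|^2,\qquad W^2=\sum_r\mathbb E\|y_{r,H}-x_r\|^2 .$$
These quantities are finite, and $Z^2\le N/M$ by Assumption 2.

**Lemma 7** (Basic recursion). *For $a\le1$ and every $\gamma>0$,*
$$\Pi\le\frac{D^2}\gamma+\min\{N,\ Z^2+\kappa N\}+\beta W^2,\qquad\qquad |W-Z|\le\sqrt{\kappa\Pi}.\tag{10}$$

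*Proof.* The outer step satisfies the identity
$$\|x_{r+1}-x_*\|^2=(1-\gamma)\|x_r-x_*\|^2+\gamma\|y_{r,H}-x_*\|^2+\gamma\beta\|y_{r,H}-x_r\|^2 .$$
Summing over rounds gives $0\le D^2/\gamma+\Sigma+\beta W^2$, where
$$\Sigma=\sum_r\mathbb E\bigl[\|y_{r,H}-x_*\|^2-\|x_r-x_*\|^2\bigr].$$
We bound $\Sigma$ in two ways.

First, by (9) and $a\le1$, a local step changes $\frac1M\sum_m\mathbb E\|y_{m,r,h}-x_*\|^2$ by at most $-\eta\mathbb Ep_{r,h}+\eta^2\sigma^2$. Jensen's inequality then gives $\Sigma\le-\Pi+N$.

Second, smoothness gives
$$\langle\bar g_{r,h},y_{r,h}-x_*\rangle=p_{r,h}-\frac1M\sum_m\langle\nabla f(y_{m,r,h})-\nabla f(y_{r,h}),y_{m,r,h}-y_{r,h}\rangle\ge p_{r,h}-LV_{r,h}.$$
A local step therefore changes $\mathbb E\|y_{r,h}-x_*\|^2$ by at most
$$-\eta\mathbb Ep_{r,h}+2a\,\mathbb EV_{r,h}+\eta^2\mathbb E\|g_{r,h}-\bar g_{r,h}\|^2 .$$
By Lemma 6, $\Sigma\le-\Pi+\kappa N+Z^2$. This proves the first claim.

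For the second claim, write
$$x_r-y_{r,H}=\eta\sum_h(g_{r,h}-\bar g_{r,h})+\eta\sum_h\bar g_{r,h},$$
and use the triangle inequality for the norm $(\sum_r\mathbb E\|\cdot\|^2)^{1/2}$. The first part has norm $Z$, by orthogonality of martingale differences. The second has squared norm at most $\eta^2H\sum_{r,h}\mathbb E\|\bar g_{r,h}\|^2\le\kappa\Pi$. ∎

**Proof of Theorem 1.** Take $B=\max\{1/\kappa,B_0\}$. If $\kappa\le3/2$, then $\kappa\le2\ell$, so
$$\frac1\kappa\ge\frac12+\frac1{4\kappa}\ge\frac12+\frac1{8\ell}.$$
Together with Lemma 5, this proves (2), after enlarging $C$ to cover bounded $\ell$.

By (9) and Jensen's inequality, $\mathbb Ef(\bar y)-f_*\le\Pi/(\eta RH)$. It thus suffices to show
$$\Pi\le\frac{12}{\varepsilon^2}\left(\frac{D^2}\gamma+\frac{\gamma N}M+N\min\{1,\kappa\}\right).\tag{11}$$

**Case 1: $\gamma\le1$.** If $\kappa\ge1$, then (10) gives $\Pi\le D^2/\gamma+N$, which suffices. Otherwise, use $W^2\ge Z^2-2Z\sqrt{\kappa\Pi}$ and $-1<\beta\le0$ to get
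$$\beta W^2\le\beta Z^2+2Z\sqrt{\kappa\Pi}\le\beta Z^2+\frac\Pi2+2\kappa N .$$
Then (10) yields $\Pi\le2D^2/\gamma+2\gamma N/M+6\kappa N$, which implies (11).

**Case 2: $\gamma>1$ and $B=1/\kappa$.** Here $\beta\kappa\le1-\varepsilon$. By (10) and Young's inequality,
$$\beta W^2\le\beta\Bigl(1+\frac\varepsilon2\Bigr)\kappa\Pi+\beta\Bigl(1+\frac2\varepsilon\Bigr)Z^2\le\Bigl(1-\frac\varepsilon2\Bigr)\Pi+\frac{3\beta N}{\varepsilon M}.$$
Substituting in (10) gives
$$\frac\varepsilon2\,\Pi\le\frac{D^2}\gamma+N\min\{1,\kappa\}+\frac{3\gamma N}{\varepsilon M},$$
which implies (11).

**Case 3: $\gamma>1$ and $B=B_0>1/\kappa$.** Now $\kappa>1$, $B\in[\frac12,1]$ and $\varepsilon<1$. Define
$$u_r=T^H(x_r),\qquad d_r=u_r-x_r,\qquad e_r=y_{r,H}-u_r,\qquad X^2=\sum_{r<R}\mathbb E\|d_r\|^2 .$$
Lemma 6 gives $\sum_r\mathbb E\|e_r\|^2\le N$, and hence $W\le X+\sqrt N$.

Apply (7) with $(x,v)=(x_0,x_*)$, and with $(x,v)=(x_r,u_{r-1})$ for $1\le r<R$. In the latter case $x-v=\beta d_{r-1}+\gamma e_{r-1}$. When we sum, the function values telescope to $\eta H(f_*-f(u_{R-1}))\le0$. Taking expectations and using the triangle inequality,
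$$B^2X^2\le D^2+\bigl(\beta X+\gamma\sqrt N\bigr)^2\le D^2+\frac{\beta^2X^2}{1-\varepsilon}+\frac{\gamma^2N}\varepsilon .$$
Since $\beta\le(1-\varepsilon)B$, it follows that $B^2X^2\le D^2/\varepsilon+\gamma^2N/\varepsilon^2$.

From $\gamma\le1+B$ and $B\in[\frac12,1]$ we get $\gamma\le3B$ and $\gamma^2\le\frac92B$. Therefore
$$\beta W^2\le2BX^2+2N\le\frac{6D^2}{\varepsilon\gamma}+\frac{9N}{\varepsilon^2}+2N .$$
Now (10) gives $\Pi\le7D^2/(\varepsilon\gamma)+12N/\varepsilon^2$. This implies (11), because $\kappa>1$. ∎

## B Proofs of non-convergence

In Sections B.1–B.3, $\ell$ exceeds a sufficiently large absolute constant. All estimates are uniform in $a\in(0,1]$ and in $\gamma$.

We work with $\eta=1$ and $L=a$. This loses no generality: if $F$ is an instance for this normalization, then $f(x)=(s^2/\eta)F(x/s)$ is an instance for $(\eta,L)$ whose iterates are scaled by $s$. We identify $\mathbb C$ with $\mathbb R^2$, so $\langle z,w\rangle=\operatorname{Re}(z\bar w)$.

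### B.1 A discrete spiral

Let $n=\ell^5/a$ and $t_h=n+h$. Then $t_H\le2H$ and $\ln(t_H/t_0)=\ell-O(\ln\ell)$. For $\omega\in[1/\ell,4/\ell]$, set
$$b=\omega^2(1+1/\ell),\qquad\lambda=-b+i\omega,\qquad z_0=1,\qquad g_h=-\frac{\lambda z_h}{t_h},\qquad z_{h+1}=z_h-g_h .$$
Let $\theta_h=\sum_{j<h}\arg(1+\lambda/t_j)$ be the argument of $z_h$.

We have $\log(1+\lambda/t)=\lambda/t+O(b/t^2)$ and $1/t_j=(1+O(\ell^{-5}))\ln(t_{j+1}/t_j)$. Thus, for $h\le k$,
$$\theta_k-\theta_h=\bigl(1+O(\ell^{-5})\bigr)\,\omega\ln\frac{t_k}{t_h},\qquad \ln\frac{|z_h|}{|z_k|}=\bigl(1+O(\ell^{-5})\bigr)\,b\ln\frac{t_k}{t_h}.\tag{12}$$
By the intermediate value theorem, we can fix $\omega$ so that $\theta_H=\pi$. Then $z_H=-\rho$ is real, and (12) gives
$$\omega=\frac\pi\ell+O\Bigl(\frac{\ln\ell}{\ell^2}\Bigr),\qquad\rho=1-\frac{\pi^2}\ell+O\Bigl(\frac{\ln\ell}{\ell^2}\Bigr).\tag{13}$$

From now on, step indices lie in $\{0,\dots,H\}$. The sequence $t_h|g_h|$ is decreasing, and
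$$\frac{\omega\rho}{t_h}\le|g_h|\le\frac1{t_h},\qquad \arg g_h=\theta_h-\frac\pi2+\psi,\qquad \psi:=\arctan\frac b\omega\in(0,2\omega).\tag{14}$$
Put $\vartheta=\pi-\theta_k$. By (12), $|z_k|\le\rho e^{2\omega\vartheta}$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi]$, we obtain
$$-\operatorname{Re}z_k\le\rho e^{2\omega^2}.\tag{15}$$

Assign values by the trapezoid rule, and define the corresponding affine functions:
$$f_h=\sum_{j=h}^{H-1}\Bigl\langle\frac{g_j+g_{j+1}}2,g_j\Bigr\rangle,\qquad F_h(z)=f_h+\langle g_h,z-z_h\rangle .$$
A direct calculation gives
$$w_j:=g_j-g_{j+1}=\frac{1-\lambda}{t_j+1}\,g_j .\tag{16}$$
The $j$-th summand of $f_h$ therefore lies in $[\frac12|g_j|^2,|g_j|^2]$. In particular, for $h\le k$,
$$f_h-f_k\ge\frac12\sum_{j=h}^{k-1}|g_j|^2\ge\ell^{-2}\Bigl(\frac1{t_h}-\frac1{t_k}\Bigr).\tag{17}$$
Also $f_h\le|\lambda|^2|z_h|^2/(t_h-1)$ and $\langle g_h,z_h\rangle=b|z_h|^2/t_h$. Since $b-|\lambda|^2t_h/(t_h-1)=\omega^2(1/\ell-O(\ell^{-2}))$, we get
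$$F_h(0)\le-\ell^{-3}/t_h .\tag{18}$$

**Lemma 8** (Gaps along the spiral). *Let $h<k$, and let $Q$ be either $f_k-F_h(z_k)$ or $f_h-F_k(z_h)$.*

*(a) If $\theta_k-\theta_h\ge\frac12$, then $Q\ge\ell^{-3}/t_h$.*

*(b) Otherwise, $Q\ge\frac{t_h}8|g_h-g_k|^2$ and $Q\ge\frac1{4t_H}\bigl(\sum_{j=h}^{k-1}|g_j|\bigr)^2$.*

*Proof.* (a) By (14), $\langle g_h,z_k\rangle=-|g_h||z_k|\sin(\theta_k-\theta_h-\psi)\le0$. Hence $f_k-F_h(z_k)\ge-F_h(0)$, and (18) applies.

For the other order, (12) and (13) give $t_k\ge e^{\ell/7}t_h$. By (14) and (17),
$$f_h-F_k(z_h)\ge\frac{\ell^{-2}}{2t_h}-\frac2{t_k}\ge\frac{\ell^{-3}}{t_h}.$$

(b) Since $z_h-z_k=\sum_{j=h}^{k-1}g_j$, the two gaps equal
$$\sum_{j=h}^{k-1}\Bigl\langle\frac{w_j}2+\sum_{h\le j'<j}w_{j'},\,g_j\Bigr\rangle\qquad\text{and}\qquad\sum_{j=h}^{k-1}\Bigl\langle\frac{w_j}2+\sum_{j<j'<k}w_{j'},\,g_j\Bigr\rangle .$$
By (14) and (16), the angle between any $w_{j'}$ and $g_j$ in these sums is at most $\frac12+O(\omega)\le\frac\pi3$. Equation (16) also gives $|g_j|/t_H\le|w_j|\le2|g_j|/t_h$ for $h\le j<k$. Therefore
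$$\langle w_{j'},g_j\rangle\ge\frac12|w_{j'}||g_j|\ge\max\Bigl\{\frac{t_h}4|w_{j'}||w_j|,\ \frac{|g_{j'}||g_j|}{2t_H}\Bigr\}.$$
Each sum counts every unordered pair of distinct indices once, and every diagonal pair with weight $\frac12$. Both claims follow, using $\sum_j|w_j|\ge|g_h-g_k|$. ∎

Call $h$ *early* if $h\le H-H/\ell$, and *late* otherwise. Define
$$J_h=-\max\{F_h(0),F_h(z_H)\}.$$

**Lemma 9** (Gaps toward the negative real axis). *We have $J_h,f_h\ge0$ and $J_H=f_H=0$. If $h$ is early, then both $J_h$ and $f_h$ are $\Omega(\ell^{-4}/t_h)$. For every real $s\le0$,*
$$-F_h(s)\ge J_h-\frac{8b}{t_H}(-\rho-s)_+ .\tag{19}$$

*Proof.* The first sentence follows from (17), (18) and Lemma 8.

Let $h$ be early, so that $1-t_h/t_H\ge1/(2\ell)$. Then (17) bounds $f_h$, and (18) bounds $-F_h(0)$. Moreover,
$$|g_h-g_H|\ge|g_h|(1-t_h/t_H)=\Omega(\ell^{-2}/t_h).$$
Either part of Lemma 8 now gives $-F_h(z_H)=\Omega(\ell^{-4}/t_h)$.

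For (19), note that $F_h$ has slope $\operatorname{Re}g_h=|g_h|\sin(\theta_h+\psi)$ along the real axis. If this slope is nonnegative, then $F_h(s)\le F_h(0)\le-J_h$.

If it is negative, then $\theta_h>\pi-\psi$, and (12) gives $t_h\ge t_H/8$. Hence $|\operatorname{Re}g_h|\le|g_h|\sin\psi\le b/t_h\le8b/t_H$. The claim follows from $F_h(s)=F_h(z_H)+(s+\rho)\operatorname{Re}g_h$. ∎

### B.2 Assembling a cycle

By (13),
$$\gamma_+:=\frac{2+\rho e^{2\omega^2}}{1+\rho}=\frac32+\frac{\pi^2}{4\ell}+O\Bigl(\frac{\ln\ell}{\ell^2}\Bigr).\tag{20}$$
In this subsection, assume $\gamma_+\le\gamma\le2+1/\kappa$. Set
$$o=1-\frac{\gamma(1+\rho)}2,\qquad s_k=2o-\operatorname{Re}z_k .$$
The bounds on $\gamma$ and (15) give
$$-\rho-\frac1\kappa\le o\le0,\qquad s_k\le0,\qquad -\rho-s_k\le|z_k-z_H|+\frac2\kappa .\tag{21}$$

We specify triples indexed by $(r,h)\in\mathbb Z_4\times\{0,\dots,H\}$, together with one triple indexed by $*$. We assign the step index $H$ to $*$. A pair is a *cross pair* if its rounds have different parity or exactly one of its members is $*$. Slacks are computed with $L=a$ and
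$$\mu=\ell^{-7}/H\le a/2.$$
In each ordered pair, $h$ and $k$ denote the step indices of the first and second member. The data consist of two orthogonal blocks.

**The first block.** In $\mathbb R^3$, take the following triples.

| Index | Point | Gradient | Value |
|---|---|---|---|
| $(r,h)$, $r$ even | $(\operatorname{Re}z_h,\operatorname{Im}z_h,0)$ | $(\operatorname{Re}g_h,\operatorname{Im}g_h,0)$ | $f_h$ |
| $(r,h)$, $r$ odd | $(s_h,0,\operatorname{Im}z_h)$ | $(-\operatorname{Re}g_h,0,\operatorname{Im}g_h)$ | $f_h$ |
| $*$ | $(o,0,0)$ | $0$ | $0$ |

The isometry $(p_1,p_2,p_3)\mapsto(2o-p_1,p_3,p_2)$ exchanges the first two rows and fixes the third.

**Lemma 10.** *The slack $S^{(1)}$ of the first block satisfies:*

*(a) $S^{(1)}\ge\Omega(\ell^{-3})(k-h)^2/H^3$ for rounds of equal parity;*

*(b) $S^{(1)}=\Omega(\ell^{-4}/H)$ for cross pairs with at least one early index;*

*(c) $S^{(1)}\ge-O(\ell^{-7}/H)$ for cross pairs with two late indices.*

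*Proof.* Let $t=\min\{t_h,t_k\}$. Any two points are within distance $5$, so (14) gives
$$Q-S^{(1)}\le\frac4{at^2}+25\mu=O(\ell^{-5}/t).\tag{22}$$

(a) If $h=k$, the slack is zero. In the situation of Lemma 8(a), the claim follows from (22). In the situation of Lemma 8(b), let $P$ be the sum of gradient norms appearing there. Then $P\ge|z_h-z_k|$ and $P=\Omega(|k-h|/(\ell H))$. Since $t\ge16/a$, half of $Q$ covers $|g_h-g_k|^2/a$. Hence $S^{(1)}\ge(\frac1{8t_H}-\mu)P^2$, which suffices.

(b) and (c) We claim that every cross pair satisfies
$$Q\ge J_h+\frac{f_k}2-O\Bigl(\frac1{\kappa H}\Bigr).\tag{23}$$
If the first member is $*$, then $Q=f_k$ and $J_h=0$. If the second member is $*$, then $Q=-F_h(o)$, and (19) and (21) apply.

Otherwise $Q=f_k-F_h(s_k)$. By (17) and $|g_H|\ge\omega\rho/t_H\ge32b/t_H$,
$$f_k\ge\frac12|g_H|\,|z_k-z_H|\ge\frac{16b}{t_H}|z_k-z_H| .$$
Combining this with (19) and (21) proves (23).

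If some index is early, then the smaller one is early. Lemma 9 and (23) give $Q=\Omega(\ell^{-4}/t)$, and (22) yields (b). If both indices are late, then $t\ge H/2$. The middle expression in (22) is then $O(1/(\kappa H)+\mu)$, and (23) yields (c). ∎

**The second block.** The first block alone may have slightly negative slack near the ends of the spirals. At $\gamma=2$, for instance, the two spirals end at the same point. A small rotating component repairs this.

Write $\zeta=1+(i-1)/\gamma=e^{-\alpha+i\varphi}$ with $\varphi\in(0,\pi/2)$. Since $\gamma\in[\frac32,3]$, we have $|\zeta|^2\in[\frac12,\frac59]$, so $\alpha=\Theta(1)$. Define
$$q(s)=\exp\bigl(-\alpha s+i\varphi(2s-s^2)\bigr),\qquad q_h=q(h/H),\qquad G_h=q_h-q_{h+1},$$
$$\phi_h=\frac{\alpha|\zeta|^2}{2H}+\sum_{j=h}^{H-1}|G_j|^2 .$$
Assign the triple $(i^rq_h,i^rG_h,\phi_h)$ to $(r,h)$, and the triple $(0,0,0)$ to $*$.

**Lemma 11.** *The slack $S^{(2)}$ of the second block satisfies:*

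*(a) $S^{(2)}\ge-O(1/H)$ for all pairs;*

*(b) $S^{(2)}\ge-O((k-h)^2/H^3)$ within one round;*

*(c) $S^{(2)}=\Omega(1/H)$ if the rounds differ by $2$ and $|k-h|\le H/\ell$;*

*(d) $S^{(2)}=\Omega(1/H)$ for cross pairs with two late indices.*

*Proof.* The function $q$ and its first two derivatives are $O(1)$ on $[0,2]$. Hence $|G_h|=O(1/H)$, $\phi_h=O(1/H)$, and
$$HG_h=-q'(h/H)+O(1/H),\qquad|q_h-q_k|=O(|k-h|/H),\qquad|G_h-G_k|=O(|k-h|/H^2).$$
For every pair, $|Q|=O(1/H)$ and $Q-S^{(2)}=O(1/(\kappa H)+\mu)=O(\ell^{-7}/H)$. This proves (a). It also reduces (c) and (d) to showing $Q=\Omega(1/H)$.

For (b), take $h<k$. The gaps in the two orders are
$$\sum_{j=h}^{k-1}\langle G_h-G_j,G_j\rangle\qquad\text{and}\qquad\sum_{j=h}^{k-1}\langle G_j-G_k,G_j\rangle .$$
These, and both terms subtracted in the slack, are $O((k-h)^2/H^3)$.

For (c), use $\operatorname{Re}(q'/q)=-\alpha$:
$$Q=\phi_k-\phi_h+\langle G_h,q_h+q_k\rangle=\frac{2\alpha|q_h|^2+O(1/\ell)}H=\Omega(1/H).$$

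For (d), note that $q(1)=\zeta$ and $q'(1)=-\alpha\zeta$. For a late index $h$,
$$(q_h,\,HG_h,\,H\phi_h)=\bigl(\zeta,\ \alpha\zeta,\ \tfrac\alpha2|\zeta|^2\bigr)+O(1/\ell).$$
So, up to $O(1/\ell)$, $HQ$ is a gap of the quadratic $\frac\alpha2|\cdot|^2$ between two distinct points of $\{0,\pm\zeta,\pm i\zeta\}$. Every such gap is at least $\frac\alpha2|\zeta|^2$. ∎

### B.3 Proof of Theorem 2

By (20), we can choose $C$ so that the hypothesis implies $\gamma\ge\gamma_+$.

**Case 1: $\gamma\le2+1/\kappa$.** Concatenate the two blocks to obtain data in $\mathbb R^5$, scaling the points and gradients of the second block by $\ell^{-3}$. The value at $(r,h)$ is $f_h+\ell^{-6}\phi_h$, and the value at $*$ is $0$. The resulting slack is $S^{(1)}+\ell^{-6}S^{(2)}$. Lemmas 10 and 11 give the following bounds, which cover all pairs of distinct indices.

| Pair | Lower bound on $S^{(1)}$ | Lower bound on $\ell^{-6}S^{(2)}$ |
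|---|---|---|
| Same round | $\Omega(\ell^{-3})(k-h)^2/H^3$ | $-O(\ell^{-6})(k-h)^2/H^3$ |
| Rounds differ by 2, $\lvert k-h\rvert\le H/\ell$ | $0$ | $\Omega(\ell^{-6}/H)$ |
| Rounds differ by 2, $\lvert k-h\rvert>H/\ell$ | $\Omega(\ell^{-5}/H)$ | $-O(\ell^{-6}/H)$ |
| Cross pair, some index early | $\Omega(\ell^{-4}/H)$ | $-O(\ell^{-6}/H)$ |
| Cross pair, both indices late | $-O(\ell^{-7}/H)$ | $\Omega(\ell^{-6}/H)$ |

For large $\ell$, every slack is nonnegative. Lemma 2 provides an $a$-smooth, $\mu$-strongly convex function $f$ that interpolates the data. Its minimizer is the point indexed by $*$, and $f_*=0$.

By construction, a gradient step sends the point $(r,h)$ to the point $(r,h+1)$. The identities
$$1+\gamma(z_H-1)=2o-1,\qquad 1+\gamma(\zeta-1)=i,$$
together with the symmetry of the first block, show that the outer step sends $(r,0)$ to $(r+1,0)$. Started at the point $(0,0)$, Algorithm 1 therefore follows the prescribed points forever. The initial distance to the minimizer is $\Theta(1)$.

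By (17), $f(x_r)\ge f_0=\Omega(\ell^{-2}/n)=\Omega(a\ell^{-7})$ for every $r$.

For every $R$, the second and third coordinates of $\bar y-x_*$ sum to $\frac1H\sum_{h<H}\operatorname{Im}z_h$. All these terms are nonnegative. For $H/4\le h\le H/2$ we have $t_H/t_h\in[\frac43,4]$, so $\operatorname{Im}z_h=\Theta(1/\ell)$ by (12). Hence $\|\bar y-x_*\|=\Omega(1/\ell)$, and strong convexity gives
$$f(\bar y)-f_*=\Omega(\mu\ell^{-2})=\Omega(\ell^{-9}/H).$$
Undoing the normalization proves both claims.

**Case 2: $\gamma>2+1/\kappa$.** For large $\kappa$, this implies $\gamma>2/(1-e^{-\kappa})$. Take $f(x)=\frac L2\|x\|^2$. Then $x_{r+1}=-Kx_r$ with $K=\gamma(1-(1-a)^H)-1>1$, so $f(x_r)\ge LD^2/2$. The output $\bar y$ is a fixed positive multiple of $\frac{1-(-K)^R}{R(1+K)}x_0$, whose norm tends to infinity. ∎

### B.4 Proof of Corollary 2

Theorem 1 gives $\gamma_c\ge1+B$, and Theorem 2 gives the required upper bound for $\kappa\ge\kappa_0$.

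The quadratic in Case 2 diverges for any $\kappa>0$ once $\gamma>2/(1-e^{-\kappa})$. Thus $\gamma_c\le2+2/\kappa\le2+2/\ell$. For $\kappa\le\kappa_0$, this is $\frac32+O(1/\ell)$. ∎

## C Proof of the matching lower bound

**Proof of Theorem 3.** We use $f(x^{(1)},x^{(2)})=f_1(x^{(1)})+f_2(x^{(2)})$, started at $(D,0)$, with noise only in the second coordinate. Both functions are nonnegative and vanish at $0$. The coordinates evolve separately, so their lower bounds add. Put $\chi=\min\{1,\kappa\}$.

**The optimization term.** Let $G=D/(4\eta\gamma RH)$. Define $f_1(x)=\frac L2x^2$ for $|x|\le G/L$, and $f_1(x)=G|x|-G^2/(2L)$ otherwise.

Since $|f_1'|\le G$ and $\gamma R\ge1$, every iterate that enters $\bar y$ lies within $\eta HG(\gamma(R-1)+1)\le D/2$ of $D$. Since $\gamma R\kappa\ge1$, we also have $G/L\le D/4$. Therefore
$$f_1(\bar y^{(1)})\ge\frac{GD}4=\frac{D^2}{16\eta\gamma RH}.$$

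**The noise terms.** We now omit the coordinate superscript. Set
$$\nu=\frac\chi{8\eta H},\qquad\tau=2\gamma\nu\eta H=\frac{\gamma\chi}4\le\frac12,\qquad f_2(x)=\frac\nu2x^2+\frac\nu2(x_+)^2 .$$
The function $f_2$ is convex and $2\nu$-smooth, with $2\nu\le L$. The oracle returns $f_2'(x)-\sigma\xi$, where $\xi$ is a fresh standard normal variable.

Fix all the noise variables. A composition of at most $H$ local steps is then an increasing map with slope at least $1-2\nu\eta H\ge\frac34$. The map $x_r\mapsto x_{r+1}$ has slope at least $1-\tau$.

As a function of the noise, $y_{m,r,h}$ is therefore nondecreasing in every variable. Its slope is at least:

- $\eta\sigma/2$ in each of the $h$ variables already drawn by node $m$ in round $r$;
- $\frac{\gamma\eta\sigma}{2M}(1-\tau)^{r-1-s}$ in each of the $MH$ variables of an earlier round $s$.

Lemma 3 gives
$$\mathbb E|y_{m,r,h}|\ge\frac{\eta\sigma}{\sqrt{2\pi}}\Bigl(h+\frac{\gamma^2H}M\sum_{j<r}(1-\tau)^{2j}\Bigr)^{1/2}.$$
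Let $U^2=\eta^2\sigma^2H\bigl(1+\gamma^2/(M\tau)\bigr)$. For $r\ge1/\tau$, the geometric sum is $\Omega(1/\tau)$. Since $H\ge2$, at least a third of the indices $h<H$ satisfy $h\ge H/2$. Hence
$$\frac1H\sum_{h<H}\mathbb E|y_{m,r,h}|=\Omega(U)\qquad\text{for }r\ge1/\tau.\tag{24}$$

It remains to show that these fluctuations create a bias. Let $b_{r,h}=-\mathbb Ey_{m,r,h}$, which does not depend on $m$. Since $f_2'(x)=\frac{3\nu}2x+\frac\nu2|x|$,
$$b_{r,h+1}=\Bigl(1-\frac{3\nu\eta}2\Bigr)b_{r,h}+\frac{\nu\eta}2\mathbb E|y_{m,r,h}|,\qquad b_{r+1,0}=(1-\gamma)b_{r,0}+\gamma b_{r,H}.$$
Unroll the first recursion and use induction from $b_{0,0}=0$. This gives $b_{r,h}\ge\frac34b_{r,0}\ge0$ and
$$b_{r+1,0}\ge(1-\tau)b_{r,0}+\frac{3\tau}{16H}\sum_{h<H}\mathbb E|y_{m,r,h}| .$$
By (24), $b_{r,0}=\Omega(U)$ for all $r\ge2\lceil1/\tau\rceil$. Since $2\lceil1/\tau\rceil\le3/\tau$ and $R\ge6/\tau$, this covers at least half of the rounds. Thus $-\mathbb E\bar y=\Omega(U)$, and
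$$\mathbb Ef_2(\bar y)\ge\frac\nu2(\mathbb E\bar y)^2=\Omega(\nu U^2)=\Omega\Bigl(\eta\sigma^2\chi+\frac{\eta\gamma\sigma^2}M\Bigr).$$
Adding the contributions of the two coordinates completes the proof. ∎
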